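# A Short Proof of the Width Bound for Monotone Submodular Covering with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiyama gave a primal-dual algorithm for minimizing a monotone submodular cost, vanishing on the empty set, under a submodular set covering constraint and precedence constraints. Its approximation ratio is at most the width of the partial order. We obtain the same ratio by pricing each element together with its predecessors and taking all elements priced at most a threshold. The proof takes a few lines, and needs only that the cost is monotone and subadditive and that the covering function is monotone. We also give a short proof, without linear programming duality, of the bound for Kamiyama's own algorithm.

## 1 Introduction

A function $g$ on the subsets of a finite set is *submodular* if
$$g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$$
for all subsets $X,Y$. Without constraints, such a function can be minimized in polynomial time from a value oracle [7, 13]. Covering constraints make the problem NP-hard even for linear costs, so one looks for approximation algorithms.

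Wolsey [15] introduced the submodular set covering constraint for linear costs. Covering problems with submodular costs were studied by Goel, Karande, Tripathi, and Wang [4], Iwata and Nagano [6], and Koufogiannakis and Young [9], among others. For covering $0/1$ programs with linear costs and precedence constraints, McCormick, Peis, Verschae, and Wierz [10] gave a primal-dual algorithm whose ratio is at most the width $\Pi$ of the partial order. Peis, Verschae, and Wierz [12] recovered the knapsack case from a general primal-dual framework. Kamiyama [8, Theorem 9] extended the ratio $\Pi$ to monotone submodular costs and submodular set covering constraints. That proof uses the Lovász extension, Edmonds' theorem on submodular polyhedra, Wolsey's inequalities, a strengthened relaxation, and its dual. Each iteration of the algorithm performs a line search in a submodular polyhedron and a submodular function minimization.

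This note shows that the ratio $\Pi$ needs none of these tools. Price each element at the cost of the smallest precedence-closed set containing it. The elements priced at most the optimal value include an optimal solution. They also form a union of at most $\Pi$ sets, each costing at most the optimal value. Sections 3 and 4 turn this into a complete proof, which uses no outside result. Since [8, Theorem 9] is stated for a particular algorithm, Section 5 proves the bound for that algorithm as well. Sections 3 and 4 do not depend on it.

Searching for the smallest feasible threshold is a classical method for bottleneck problems [3, 5], and bounding a submodular cost by a sum over pieces is standard. Szyfelbein and Dereniowski [14] use single elements with their predecessors, subject to a budget, in a greedy algorithm for precedence constrained set cover. We are not aware of an earlier use of the threshold argument to obtain the width bound. The greedy method of [9] offers another route to that bound, because every feasible set contains one of the at most $\Pi$ minimal elements outside any infeasible precedence-closed set. That route, however, rests on their analysis of residual costs. In Section 5, the weights, the covering inequality, and the idea of the termination argument come from [8, 10]. We shorten their proofs and replace duality by a comparison of weights in the style of the local ratio method [1, 2].

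## 2 Preliminaries

Let $N$ be a set of $n\ge1$ elements with a partial order $\preceq$. For $i\in N$, put
$$I_i:=\{j\in N : j\preceq i\}.$$
A set $X\subseteq N$ is an *ideal* if $I_i\subseteq X$ for all $i\in X$. An *antichain* is a set of pairwise incomparable elements, and the *width* $\Pi$ is the largest size of an antichain.

A set function $g$ is *monotone* if $X\subseteq Y$ implies $g(X)\le g(Y)$. It is *subadditive* if $g(X\cup Y)\le g(X)+g(Y)$ for all $X,Y$. Every non-negative submodular function is subadditive.

The input consists of the order and value oracles for monotone submodular functions $\rho,\mu\colon 2^N\to\mathbb R_+$ with $\rho(\emptyset)=\mu(\emptyset)=0$. The problem is
$$
\begin{array}{ll}
\text{Minimize} & \rho(X)\\
\text{subject to} & \mu(X)=\mu(N),\\
& X \text{ is an ideal.}
\end{array}
\tag{1}
$$
If $\mu(N)=0$, the empty set is optimal. We therefore suppose that $\mu(N)>0$, so that every feasible set is non-empty. Running times count oracle calls, arithmetic operations, and comparisons.

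## 3 Algorithm

For $i\in N$ and $\lambda\ge0$, define
$$c(i):=\rho(I_i),\qquad T(\lambda):=\{i\in N : c(i)\le\lambda\}.$$

**Algorithm A**

**Step 1:** Compute $c(i)$ for every $i\in N$.

**Step 2:** Find the smallest $\lambda^*\in\{c(i): i\in N\}$ with $\mu(T(\lambda^*))=\mu(N)$, and output $T(\lambda^*)$.

**End of Algorithm**

The number $\lambda^*$ exists because $T(\max_i c(i))=N$. The algorithm makes $n$ calls to $\rho$, at most $n+1$ calls to $\mu$, and $O(n^2)$ other operations.

## 4 Analysis

**Lemma 1.** *Every feasible set $X$ satisfies $\lambda^*\le\rho(X)$.*

*Proof.* Choose $i\in X$ with $c(i)$ largest. Then $X\subseteq T(c(i))$, so $\mu(T(c(i)))=\mu(N)$ by monotonicity of $\mu$. Since $I_i\subseteq X$, we get $\lambda^*\le c(i)=\rho(I_i)\le\rho(X)$. □

**Lemma 2.** *The set $T:=T(\lambda^*)$ is an ideal, and $\rho(T)\le\Pi\lambda^*$.*

*Proof.* If $j\preceq i$, then $I_j\subseteq I_i$ and hence $c(j)\le c(i)$. So $T$ is an ideal. Its maximal elements form an antichain $A$, and $T=\bigcup_{a\in A}I_a$. By subadditivity, $\rho(T)\le\sum_{a\in A}c(a)\le\Pi\lambda^*$. □

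The main result follows.

**Theorem 3.** *Algorithm A is a polynomial-time $\Pi$-approximation algorithm for problem (1). This remains true if submodularity is dropped for $\mu$ and weakened to subadditivity for $\rho$, with both functions still monotone.*

*Proof.* The output is feasible by Step 2 and Lemma 2. For every feasible $X$, the two lemmas give
$$\rho(T(\lambda^*))\le\Pi\lambda^*\le\Pi\rho(X).$$
We used only the monotonicity of $\rho$ and $\mu$ and the subadditivity of $\rho$. □

## 5 The Primal-Dual Algorithm

We now prove the same bound for Algorithm 1 of [8]. Here $\rho$ and $\mu$ are both submodular, as in Section 2.

For $z\in\mathbb R^N$, write $z(X):=\sum_{i\in X}z(i)$, and let
$$\mathrm P(\rho):=\{z\in\mathbb R^N: z(X)\le\rho(X)\text{ for all }X\subseteq N\}.$$
For $z\in\mathrm P(\rho)$, call $X$ *$z$-tight* if $z(X)=\rho(X)$. The $z$-tight sets are the minimizers of the submodular function $\rho-z$. They include $\emptyset$ and are closed under union, so every set has a largest $z$-tight subset.

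Let $S$ be an infeasible ideal. Let $\mathsf{Min}(S)$ be the set of minimal elements of $N\setminus S$, and put
$$S^+:=S\cup\mathsf{Min}(S),\qquad \mu_S(X):=\mu(S\cup X)-\mu(S),\qquad r_S:=\mu(N)-\mu(S)>0.$$
Each $j\notin S$ divides the amount $\mu_S(\{j\})$ equally among the elements of the non-empty set $\mathsf{Min}(S)\cap I_j$. Let $d_S(i)$ be the total received by $i$, capped at $r_S$. Thus $d_S$ vanishes outside $\mathsf{Min}(S)$, and
$$d_S(i)=\min\Big\{r_S,\ \sum_{j\succeq i}\frac{\mu_S(\{j\})}{|\mathsf{Min}(S)\cap I_j|}\Big\}\qquad(i\in\mathsf{Min}(S)).$$
This is the vector $d_S$ of [8], where the term $j=i$ is written separately. The following is Algorithm 1 of [8], without the variables $y$, which do not affect its output.

**Algorithm B**

**Step 1:** Set $S:=\emptyset$ and $z:=0$.

**Step 2:** While $\mu(S)<\mu(N)$, do the following.

- **(2-a)** Replace $z$ by $z+\alpha d_S$, where $\alpha$ is the largest number with $z+\alpha d_S\in\mathrm P(\rho)$.
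- **(2-b)** Replace $S$ by the largest $z$-tight subset of $S^+$.

**Step 3:** Output $S$.

**End of Algorithm**

**Lemma 4.** *If $S$ is an infeasible ideal and $X$ is feasible, then $d_S(X)\ge r_S$ and $d_S(N)\le\Pi r_S$.*

*Proof.* The second inequality holds because $\mathsf{Min}(S)$ is an antichain. The first is clear if $d_S(i)=r_S$ for some $i\in X$. Otherwise no element of $X$ is capped. As $X$ is an ideal, each $j\in X\setminus S$ gives its whole amount to elements of $X$. The function $\mu_S$ is non-negative and submodular, hence subadditive, so
$$d_S(X)\ge\sum_{j\in X\setminus S}\mu_S(\{j\})\ge\mu_S(X\setminus S)=r_S.\qquad\square$$

**Theorem 5** (Kamiyama [8, Theorem 9]). *Algorithm B is a polynomial-time $\Pi$-approximation algorithm for problem (1).*

*Proof.* *Termination.* We show that $S$ grows in every iteration, and that throughout, $z\in\mathrm P(\rho)$, the set $S$ is a $z$-tight ideal, and $z$ vanishes outside $S^+$. (The notation $S^+$ makes sense for feasible ideals too.) These conditions hold initially.

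Consider an iteration taking $(S,z)$ to $(S',z')$. Lemma 4 with $X=N$ gives $d_S\ne0$. So $\alpha$ exists, $\alpha\ge0$, and some $z'$-tight set $Z$ has $d_S(Z)>0$. Since $z'$ vanishes outside $S^+$,
$$z'(Z\cap S^+)=z'(Z)=\rho(Z)\ge\rho(Z\cap S^+).$$
Hence $Z\cap S^+$ is $z'$-tight, and it meets $\mathsf{Min}(S)$. The set $S$ is also $z'$-tight, because $d_S(S)=0$. Therefore $S\subsetneq S'\subseteq S^+$. All strict predecessors of elements of $\mathsf{Min}(S)$ lie in $S$, so $S'$ is an ideal and $S^+\subseteq(S')^+$. The conditions are thus preserved, and the algorithm outputs a feasible set after at most $n$ iterations.

*Ratio.* Let $X$ be feasible. By Lemma 4, every direction $d$ used in (2-a) satisfies $d(N)\le\Pi\,d(X)$. The final $z$ is a non-negative combination of these non-negative vectors, so the output $S$ satisfies
$$\rho(S)=z(S)\le z(N)\le\Pi\,z(X)\le\Pi\,\rho(X).\tag{2}$$

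*Running time.* As in [8], the two steps rely on standard algorithms. For a submodular $g$ with $g(\emptyset)=0$ given by a value oracle, a point $z\in\mathrm P(g)$, and a non-zero direction $d\ge0$, the number $\max\{\alpha:z+\alpha d\in\mathrm P(g)\}$ can be computed in strongly polynomial time [11]. This implements (2-a). In (2-b), an element $i\in S^+$ is kept exactly when $\min\{(\rho-z)(Y): i\in Y\subseteq S^+\}=0$. This is a submodular function minimization, which takes strongly polynomial time [7, 13]. □

## 6 Special Cases

When there are no precedence constraints, [8, Theorem 10] gives a second bound for Algorithm B. The proof above yields that bound for every partial order. Define
$$\beta:=\max\Big\{\frac1{r_S}\sum_{j\notin S}\mu_S(\{j\}) : S\text{ is an infeasible ideal}\Big\}.$$

**Corollary 6.** *Algorithm B is a $\min\{\Pi,\beta\}$-approximation algorithm for problem (1).*

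*Proof.* The total amount divided in the definition of $d_S$ is $\sum_{j\notin S}\mu_S(\{j\})$. With Lemma 4, this gives $d_S(N)\le\beta r_S\le\beta\,d_S(X)$ for every feasible $X$. So (2) also holds with $\beta$ in place of $\Pi$. □

Algorithm A does not share this second bound. Let $N$ be an antichain, fix $e\in N$, and put $\rho(X):=|X|$ and $\mu(X):=|X\cap\{e\}|$. Then $\beta=1$ and the optimal value is $1$, while Algorithm A outputs $N$ at cost $n=\Pi$. This example also shows that the ratio in Theorem 3 is tight for Algorithm A.
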